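# Exact ℓ₀ Trend Filtering of a Noisy Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least-squares fit of a continuous piecewise linear function to $n$ observations, with a penalty for each change of slope. The goal is the exact minimizer. To our knowledge, no polynomial running time was known for this task, even on random data. We give a deterministic algorithm that is exact on every input. For an arbitrary signal observed in Gaussian noise, at the usual penalties, it runs with high probability in time $n\cdot\mathrm{poly}(K,\log n)$, where $K\le n$ is essentially the expected number of changes. For larger penalties the time drops to $O(n)$ plus a polynomial in $\log n$ and the complexity of the signal. We also obtain polynomial time for splines of every fixed degree.

## 1 Introduction to exact change-in-slope regression

A *knot* of $g\in\mathbb R^n$ is an index $1<i<n$ at which $\Delta^2g_i=g_{i+1}-2g_i+g_{i-1}$ is nonzero. Let $k(g)$ be the number of knots. Given data $y\in\mathbb R^n$ and a penalty $\beta>0$, we want a minimizer $g^\star$ of
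$$J(g)=\|y-g\|^2+\beta\,k(g),$$
and we write $J^\star=J(g^\star)$. The answer must be exact for every $y$. We measure the running time when
$$y=f+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_n).$$
The signal $f$ is arbitrary. It need not be bounded, smooth or piecewise linear.

**Motivation.** The minimizer of $J$ is the penalized maximum-likelihood estimator for changes in slope. It is also the estimator that $\ell_1$ trend filtering relaxes (Kim et al., 2009). A vector with $k$ knots is an affine function plus $k$ ReLU units with breakpoints at design points, so minimizing $J$ also trains such a network to global optimality under a penalty on its width.

**Prior work.** If the fit may jump between pieces, the pieces decouple and dynamic programming takes quadratic time (Jackson et al., 2005). This can be accelerated by pruning (Rigaill, 2015; Maidstone et al., 2017) or by approximation (Acharya et al., 2016). Continuity couples all the pieces. Dynamic programs on a grid of fitted values, fixed (Bellman and Roth, 1969) or adaptively refined (Goldberg et al., 2014), give approximate minimizers. The closest work is the exact algorithm CPOP of Fearnhead et al. (2019), which stores one quadratic function for each surviving set of knots. Its cost has been studied by simulation. We know of no polynomial bound for it or for any other exact method. For higher degrees the state becomes multivariate, and those authors note that their pruning procedure does not extend to multivariate states.

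**Our contribution.** We introduce CFS, for *coarse-to-fine splines*. It first scans the data for a rough fit. It then improves the fit in $O(\log n)$ rounds, each on a grid whose size depends only polylogarithmically on $n$. Two facts keep the grids small. Noise isolates the minimizer at all scales at once, and a spline can be rounded to a grid with almost no bias and no extra knot.

Several ingredients have precedents. Conditioning on all but one random coordinate comes from the isolation lemma (Mulmuley et al., 1987). Raising the precision until optimality can be certified comes from Beier and Vöcking (2006). Optimistic coarse-to-fine search is analyzed by Munos (2011). Grill et al. (2018) show that it has polylogarithmic cost on a Brownian path, because few locations per scale are nearly optimal.

**Solving an open problem.** Can the exact change-in-slope estimator be computed in polynomial time under the noise model for which it was designed? We show that it can, for every signal and every fixed degree. For linear splines with few changes, near-linear time suffices. We do not settle the worst-case complexity.

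## 2 New algorithm for ℓ₀ trend filtering

We count real arithmetic operations, square roots and comparisons. By rescaling, **we take $\beta=1$ in Sections 2, 4 and 5**. Let $n\ge3$ and $L=\lceil\log_2n\rceil+1$.

We identify a vector with its linear interpolation on $[1,n]$. Its *lines* are the affine functions that it follows between knots. A *polygon* is a vector $g$ with integer vertices $1=\tau_0<\dots<\tau_{m+1}=n$ that include its knots. Its *cost* is $\|y-g\|^2+m\ge J(g)$. With prefix sums, the squared error of a line on an interval takes constant time.

We use a discrete multiwavelet basis in the manner of Alpert (1993). Halve $\{1,\dots,n\}$ recursively into *blocks*, down to singletons. For each block, consider the vectors supported on it that are affine on each half and orthogonal to all affine functions, and take an orthonormal basis of them. This gives at most two vectors per block. Together with two affine vectors, they form an orthonormal basis $\Psi$ of $\mathbb R^n$. Each $\psi\in\Psi$ has at most six knots, and
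$$g\text{ has at most }2Lk(g)+2\text{ nonzero coefficients in }\Psi.\tag{1}$$

CFS has a budget $P$, which starts at $P_0=CL$ for a large absolute constant $C$. A vector $h$ is *short* if $100L(k(h)+1)\le P$.

> **Algorithm 1: CFS**
>
> **Input:** $y$. For $P=P_0,2P_0,4P_0,\dots$:
> 1. If $P>2^n$, try all sets of knots and return the best fit.
> 2. Set $h\leftarrow$ Scan.
> 3. For $\eta=P^{-2},P^{-3},\dots,P^{-(L+7)}$, set $h\leftarrow$ Refine$(h,\eta)$.
> 4. Return the least-squares fit with knots $\{i:|\Delta^2h_i|>n^{-3/2}/2\}$.
>
> Whenever Scan or Refine rejects, move on to the next $P$.

**Scan.** Let $\rho=P^{-7}$. A *window* is an interval $W=[1+j\ell,1+(j+1)\ell]\subseteq[1,n]$, with $j$ an integer and $\ell$ a power of two. A *hub* is a window together with a line $\lambda$. At each end of $W$, the line must differ from the least-squares line of $y$ on $W$ by a multiple of $\rho/\sqrt\ell$ of size at most $5/\sqrt\ell$.

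A *chain* consists of integers $1=\tau_0<\dots<\tau_{m+1}=n$ and hubs $(W_j,\lambda_j)$ of lengths $\ell_j$, for $0\le j\le m$, such that:

- $W_j\subseteq[\tau_j,\tau_{j+1}]$, and both $\tau_j$ and $\tau_{j+1}$ are within $3\ell_j$ of $W_j$;
- $|\lambda_{j-1}(\tau_j)-\lambda_j(\tau_j)|\le14\rho/\sqrt{\min(\ell_{j-1},\ell_j)}$ for $1\le j\le m$.

The vector $u$ of the chain equals $\lambda_j$ on $(\tau_j,\tau_{j+1}]$ and $\lambda_0$ at $1$. Its optimistic cost is
$$\mathrm{low}(u)=\|y-u\|^2+m-100\rho(m+1).$$

Chains are the source-to-sink paths of an acyclic graph on the hubs, with one arc for each admissible triple (hub, $\tau$, hub). Such an arc covers the indices between the right ends of its two windows. The source and sink arcs cover the remaining indices. Each $\tau$ is within reach of $O(L\rho^{-2})$ hubs, so there are $O(nP^{30})$ arcs.

The *repair* of a chain is the polygon with vertices $\tau_j$ that takes its value at $\tau_j$ from the adjacent hub with the longer window. Scan returns the repair $h$ of a chain that minimizes low. An arc is *alive* if it lies on a chain with $\mathrm{low}\le J(h)$. Scan accepts if $h$ is short and every alive arc is within Euclidean distance $1/P$ of $h$ on the indices that it covers. A forward and a backward pass do all this in time $O(nP^{30})$.

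**Refine.** The input is a short $h$ and a partition $\mathcal B$ of $\{1,\dots,n\}$ into at most $P$ intervals. Unless stated otherwise, $\mathcal B$ consists of the maximal blocks on which $h$ is affine. There are at most $2Lk(h)+1$ of those.

The *anchors* are the endpoints of the intervals in $\mathcal B$ and, for every two nonparallel lines of $h$, the integer of $[1,n]$ nearest to their crossing. Let $Q=P^{16}$. The set $\Pi\subseteq\{1,\dots,n\}$ consists of the multiples of $\ell$ within $3Q\ell$ of an anchor, for all powers of two $\ell\le n$. A *grid polygon* has its vertices in $\Pi$, and its value at each vertex $\tau$ has the form
$$\lambda(\tau)+jP^{-2}\sqrt{\eta/\ell},$$
where $\lambda$ is a line of $h$, $\ell\le n$ is a power of two, and $j$ is an integer with $|j|\le P^7$.

Refine returns a grid polygon $h'$ of least cost $V$. Define
$$s_\eta(h',\psi)=\begin{cases}1/P&\text{if }\langle h',\psi\rangle=0,\\ \sqrt\eta/P&\text{otherwise.}\end{cases}$$
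Refine accepts if $h'$ is short and, for all $\psi\in\Psi$ and all grid polygons $g$,
$$\mathrm{cost}(g)-2s_\eta(h',\psi)\,|\langle g-h',\psi\rangle|\ge V-3\eta.\tag{2}$$

Grid polygons are paths in a graph with at most $P^{19}$ positions and $P^8$ values per position. For each $\psi$, checking (2) takes two shortest-path computations. The check is automatic when the block of $\psi$ misses $\Pi$. Hence all the rounds together take time $O(P^{75})$.

## 3 Guarantees: CFS is exact and fast

Let $k^\circ$ be the least number of knots of a minimizer at the slightly smaller penalty $0.9\beta$, and let $K=1+\mathbb E[k^\circ]$. The algorithm knows none of $f$, $\sigma$, $K$ and $\delta$.

**Theorem 1.** *CFS returns a minimizer of $J$ on every input. There is an absolute constant $c$ such that, for all $f\in\mathbb R^n$, all $\sigma,\beta>0$ and all $\delta\in(0,1)$, with probability at least $1-\delta$ its running time is*
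$$O\Big(n\big(K(1+\sqrt\beta/\sigma)\,\delta^{-1}\log n\big)^{c}\Big).$$

Since $K\le n$, the problem has polynomial smoothed complexity in the sense of Beier and Vöcking (2006). For the usual penalties $\beta\asymp\sigma^2\log n$ and fixed $\delta$, the time is $n^{1+o(1)}$ whenever $K=n^{o(1)}$.

For larger penalties, Scan can be replaced by a linear-time step. Define the complexity of the signal as
$$K_f=\min_g\{1+k(g)+\|f-g\|^2/\beta\}.$$

**Theorem 2.** *A variant of CFS is exact on every input and has the following property, for absolute constants $c$ and $C'$. If $\beta\ge C'\sigma^2\ln n$, then with probability at least $1-\delta$ its running time is*
$$O\Big(n+\big(K_f(1+\sqrt\beta/\sigma)\,\delta^{-1}\log n\big)^{c}\Big).$$

In particular, at $\beta=C'\sigma^2\ln n$ there is an $a>0$ such that signals with up to $n^a$ knots are fitted exactly in the optimal time $O(n)$, with probability at least $1-n^{-a}$.

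**Theorem 3.** *Fix a degree $p\ge1$. A deterministic algorithm minimizes $\|y-g\|^2+\beta\|\Delta^{p+1}g\|_0$ exactly on every input. For every $f$, with probability at least $1-\delta$, its running time is polynomial in $n$, $1+\sqrt\beta/\sigma$ and $1/\delta$.*

## 4 Analysis and proof of Theorem 1

Fix a minimizer $g^\star$, with its $k$ knots as interior vertices. The notation $O(\cdot)$ hides absolute constants, and $P_0$ is large enough to absorb them. We use three elementary facts.

First, let $g$ be a polygon with $m$ interior vertices and *excess* $X=\mathrm{cost}(g)-J^\star$. If $v$ has at most $j$ knots that are not vertices of $g$, then optimizing $t$ in $J(g+tv)\ge J^\star$ gives
$$|\langle y-g,v\rangle|\le\sqrt{X+j}\,\|v\|.\tag{3}$$

Second, the optimal value at penalty $0.9$ is at least $J^\star-k^\circ/10$ and at most $J^\star+X-m/10$. Therefore
$$m\le k^\circ+10X,\qquad\text{and in particular }k\le k^\circ.\tag{4}$$

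Third, the leverages of linear regression on $N$ consecutive integers are at most $4/N$. So an affine function $w$ on these points satisfies
$$\max|w|\le2\|w\|/\sqrt N.\tag{5}$$

We now define the event on which the minimizer is isolated at every scale.

**Definition 1.** *The event $\mathcal C$ holds if, for every $\eta$ in Step 3, every $h$ with $J(h)\le J^\star+\eta$, every $g\in\mathbb R^n$ and every $\psi\in\Psi$,*
$$J(g)-2s_\eta(h,\psi)\,|\langle g-h,\psi\rangle|\ge J^\star-2\eta.\tag{6}$$

A plain union bound over $\Psi$ would lose a factor $n$. The next proof charges each $\psi$ only in proportion to the probability that $g^\star$ uses it.

**Lemma 1.** $\mathbb P[\mathcal C^c]=O\big(K(1+1/\sigma)L^2\ln(nP)/P\big)$.

*Proof.* Fix $\psi$, write $y=y^\perp+x\psi$ with $y^\perp\perp\psi$, and condition on $y^\perp$. Then $x$ is Gaussian with variance $\sigma^2$. The function
$$M(x)=\max_g\{2x\langle g,\psi\rangle-\|y^\perp-g\|^2-k(g)\}$$
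is convex, and
$$\min_g\{J(g)-2s\langle g,\psi\rangle\}=x^2-M(x+s)\qquad\text{for all real }s.$$
By (3), $|M'(x)-2x|\le2\sqrt6$ wherever the derivative exists. Let $M_0$ be the same maximum over $g\perp\psi$, which does not depend on $x$, and put $\Gamma=M-M_0\ge0$.

We claim that (6) follows from two conditions:

- (i) if $\Gamma(x)\le\eta$, then $\Gamma(x\pm1/P)\le\eta$;
- (ii) $M(x+s)+M(x-s)-2M(x)\le\eta$ for $s=\sqrt\eta/P$.

If $h\perp\psi$, then $\Gamma(x)\le J(h)-J^\star\le\eta$. So (i) gives $x^2-M(x\pm1/P)\ge x^2-M_0-\eta\ge J^\star-\eta$, which implies (6). For any other $h$, (ii) gives
$$x^2-M(x\pm s)\ge2J^\star-\big(x^2-M(x\mp s)\big)-\eta\ge2J^\star-J(h)\mp2s\langle h,\psi\rangle-\eta,$$
which again implies (6).

Put $R=2\sqrt{\ln(nP)}$. We may assume $1/P\le\sigma/R$, since otherwise the lemma is trivial. The set $Z=\{\Gamma=0\}$ is an interval, possibly empty. Let $\pi=\mathbb P[x\notin Z\mid y^\perp]$. If $a$ is not interior to $Z$, one of the two open half-lines from $a$ misses $Z$, and so has probability at most $\pi$.

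Let $z$ be within $\sigma/R$ of such an $a$, and let $q$ be the density of $x$. That half-line contains an interval of length $\sigma/R$ lying within $2\sigma/R$ of $z$. If $|z-\mathbb Ex|\le\sigma R$, then $q\ge e^{-4}q(z)$ on this interval. Otherwise $q(z)\le e^{-R^2/2}/\sigma$. In both cases,
$$q(z)\le\bar q:=(e^4R\pi+1/n)/\sigma.$$

Condition (i) fails only if $x$ lies in the interval $\{\Gamma\le\eta\}$, within $1/P$ of an endpoint. This has probability at most $2\bar q/P$.

The left side of (ii) equals $\int(s-|x-a|)_+\,M''(da)$. The measure $M''$ vanishes on the interior of $Z$ and gives mass at most $2t+4\sqrt6$ to an interval of length $t$. Restricted to the event $|x-\mathbb Ex|\le\sigma R$, the left side of (ii) therefore has expectation $O(s^2\bar q(\sigma R+1))$. By Markov's inequality, (ii) fails on this event with probability $O(\bar q(\sigma R+1)/P^2)$. The event itself fails with probability at most $2(nP)^{-2}$.

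Finally, $x\notin Z$ forces $\langle g^\star,\psi\rangle\ne0$. By (1) and (4), $\sum_\psi\mathbb E\pi\le2LK$. Summing over $\psi$ and the $L+6$ values of $\eta$ proves the lemma. ∎

The remaining lemmas are deterministic statements about a fixed $y$. Call $P$ *sufficient* if $\mathcal C$ holds and $2000L(k^\circ+1)\le P$. The algorithm maintains the following invariant.

**Definition 2.** *A pair $(h,\mathcal B)$ is an $\eta$-guide if:*

- *$h$ is short, $|\mathcal B|\le P$ and $25L(k+1)\le P$;*
- *$\|g^\star-h\|\le P^3\sqrt\eta$;*
- *on each $B\in\mathcal B$, $g^\star$ is within Euclidean distance $\min(1/20,P^3\eta)$ of an affine function.*

**Lemma 2.** *If Scan accepts, its output is a $P^{-2}$-guide. If $P$ is sufficient, Scan accepts.*

*Proof.* Let $u$ be a chain, and let $g$ be a polygon with the same vertices, with excess $X$ and with $\|u-g\|\le40\rho\sqrt{m+1}$. Apart from these vertices, $u-g$ has at most $m$ knots. Hence (3) gives
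$$\big|\|y-u\|^2-\|y-g\|^2\big|\le100\rho(X+m+1).\tag{7}$$
This applies to the repair of $u$, because segment $j$ has at most $8\ell_j$ points and moves by at most $14\rho/\sqrt{\ell_j}$. With (4), the excess $X$ of the repair satisfies
$$\mathrm{low}(u)-J^\star\ge X/2-200\rho(k^\circ+1).\tag{8}$$

Next we build a chain from $g^\star$. Each segment of $g^\star$ contains a window whose length $\ell$ exceeds a quarter of its own. The projection of $y-g^\star$ onto the affine functions on this window has at most four knots, so by (3) its norm is at most 2. By (5), some hub is within $\rho/\sqrt\ell$ of $g^\star$ at both ends of the window. It is then within $7\rho/\sqrt\ell$ on the whole segment. These hubs form a chain $u^\star$ with $\|u^\star-g^\star\|\le40\rho\sqrt{k+1}$, and (7) gives $\mathrm{low}(u^\star)\le J^\star$.

Suppose that Scan accepts. The $k+2$ arcs of $u^\star$ are alive, so $D=\|g^\star-h\|\le2\sqrt{k+2}/P$. From $J^\star\le J(h)$ and (3),
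$$k\le k(h)+2\sqrt{k(h)}\,D+D^2\le2k(h)+(k+2)/2.$$
Thus $k+1\le4(k(h)+1)\le P/(25L)$, and then $D\le1/20$. So $h$ is a $P^{-2}$-guide.

Suppose now that $P$ is sufficient. By (8), $h$ has excess at most $400\rho(k^\circ+1)$. By (8) again, the repair $g$ of any chain $u$ with $\mathrm{low}(u)\le J(h)$ has excess at most $1200\rho(k^\circ+1)\le P^{-6}$. By (4), $g$ and $h$ have at most $k^\circ$ interior vertices. So $h$ is short, and $g-h$ has at most $P$ nonzero coefficients. By (6) with $\eta=P^{-6}$, each has size at most $\frac32P^{-2}$. Hence
$$\|u-h\|\le\tfrac32P^{-3/2}+40\rho\sqrt P\le1/P,$$
and Scan accepts. ∎

To refine a guide, we need to know the shape of $g^\star$ where it is almost affine.

**Lemma 3.** *Let $w=g^\star-\lambda$ with $\lambda$ affine. Let $\tau$ and $d\ge1$ be integers, and suppose that $w$ has norm at most $\theta\le1/20$ on $[\tau-d,\tau+d]\subseteq[1,n]$. Then, within distance $d/4$ of $\tau$, $g^\star$ has at most two knots and $|w|\le6\theta/\sqrt d$.*

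*Proof.* By averaging, there are integers $a\in[\tau-d,\tau-d/2)$ and $b\in(\tau+d/2,\tau+d]$ at which $w^2\le2\theta^2/d$. The chord of $w$ on $[a,b]$ has norm at most $\sqrt6\,\theta$. Replacing $g^\star$ by its chord on $[a,b]$ therefore adds a vector $v$ with $\|v\|\le0.2$ and at most two new knots. By (3), the squared error grows by at most $\|v\|^2+2\sqrt2\|v\|<1$. By optimality, $g^\star$ has at most two knots in $(a,b)$.

So $w$ has at most three affine pieces on $[a,b]$. On a piece of length at least $d/8$, (5) gives $|w|\le6\theta/\sqrt d$. A shorter piece that comes within $d/4$ of $\tau$ is the middle one, and both of its neighbors have length at least $d/8$. The bound then holds at its two endpoints, and so on all of it. ∎

The next lemma is the main step. A guide locates $g^\star$ only to within about $\sqrt\eta$, so a small grid has a mesh of that order. To lose only $\eta$, the rounding must cancel the first-order error.

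**Lemma 4.** *If $(h,\mathcal B)$ is an $\eta$-guide and $\eta\le P^{-2}$, there is a random grid polygon $\tilde g$ with*
$$\mathbb E\,\mathrm{cost}(\tilde g)\le J^\star+\eta\qquad\text{and}\qquad\|\mathbb E\tilde g-g^\star\|\le\eta/2.$$

*Proof.* Put $H=2P^{9/2}\sqrt\eta$ and $\omega=6P^{-5}\eta$. We begin with two observations.

(a) Suppose that $\|g-h\|\le2P^3\sqrt\eta$ and that $g$ is affine on an integer interval of length $\ell\ge1$. Some segment of $h$ overlaps this interval in length at least $\ell/P$. By (5), its line is within $6H/\sqrt\ell$ of $g$ on the whole interval, and the slopes differ by at most $4H/\ell^{3/2}$.

(b) Let $d(\tau)$ be the distance from $\tau$ to the anchors, and let $\mu(\tau)=d(\tau)/Q$. The function $\mu$ is $1/Q$-Lipschitz. For an integer $\tau\notin\Pi$, we have $\mu(\tau)>1$. The two consecutive points of $\Pi$ that enclose $\tau$ bound its *cell*. The cell has length at most $\mu(\tau)$, as one sees by taking the power of two in $(\mu/2,\mu]$ in the definition of $\Pi$. By Lemma 3, within $Q\mu(\tau)/4$ of $\tau$, the minimizer has at most two knots and is uniformly within $\omega/\sqrt{\mu(\tau)}$ of an affine function.

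*Step 1: close pairs.* Suppose that a knot $\tau\notin\Pi$ has another knot within $8\mu(\tau)$. Call the two a *pair*. By (b), no third knot is within $Q\mu(\tau)/4$ of $\tau$, so distinct pairs are disjoint. The smallest interval that contains the pair and has endpoints in $\Pi$ lies within $10\mu(\tau)$ of $\tau$. Replace $g^\star$ by its chord on this interval. This moves both vertices into $\Pi$ and, by (b), changes the vector by $O(\omega)$ in norm.

Call the remaining knots outside $\Pi$ *loose*. Their cells and the intervals of the pairs are mutually disjoint.

*Step 2: loose knots are cheap to move.* Let $\tau$ be loose, with mesh $\mu=\mu(\tau)$, change of slope $\gamma$, and distance $\ell$ to the nearest vertex. Define its *score* as $S=|\gamma|\mu\sqrt\ell$. We claim that in $g^\star$,
$$S\le\sqrt\eta/P^2.\tag{9}$$

First suppose that $|\gamma|\ell^{3/2}\ge16H$, and apply (a) to $[\tau-\ell,\tau]$ and $[\tau,\tau+\ell]$. We get two lines of $h$ whose slopes differ by at least $|\gamma|/2$ and whose values at $\tau$ differ by at most $12H/\sqrt\ell$. They cross within $24H/(|\gamma|\sqrt\ell)$ of $\tau$, and the corresponding anchor is at most twice as far. Thus $S\le48H/Q$.

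Now suppose that $|\gamma|\ell^{3/2}<16H$. The second difference of $g^\star$ at $\tau$ with step $\mu$ equals $\gamma\mu$, so (b) gives $|\gamma|\mu^{3/2}\le4\omega$. Therefore
$$S^3=(|\gamma|\mu^{3/2})^2\,|\gamma|\ell^{3/2}=O(\eta^{5/2}P^{-11/2})=O(\eta^{3/2}P^{-15/2}).$$
In both cases (9) holds.

*Step 3: moving loose knots.* Number the loose knots from left to right. Move the odd ones and then the even ones, one at a time. When $\tau$ is moved, each neighboring vertex has moved by at most an eighth of its distance to $\tau$. Both neighbors are therefore still at least $7\mu$ away.

By symmetry, let the nearer neighbor be on the right, at current distance $\ell$. Put the origin at $\tau$ and subtract the line on the left. Between the two neighbors, the current polygon is then $x\mapsto\gamma x_+$. Let $[a,b]$ be the cell of $\tau$, so that $a<0<b$. Replace $\gamma x_+$ by
$$\gamma\,\frac{\ell}{\ell-t}\,(x-t)_+,\qquad\text{where }t\in\{a,b\}\text{ is random with }\ \mathbb E\,\frac{\ell}{\ell-t}=1.$$
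Both neighboring vertices stay fixed. For $b\le x\le\ell$, the new value is $\gamma\ell-\gamma(\ell-x)\ell/(\ell-t)$, whose mean is $\gamma x$. So in conditional mean, the move replaces the polygon by its chord on $[a,b]$ and changes nothing else.

The move changes values by at most $|\gamma|\mu$, on an interval of length at most $\ell+\mu$. Its norm is thus at most twice the current score. It changes the slope of one segment, by at most $2S/\ell^{3/2}$. If the other end of that segment is an even loose knot, then that knot has mesh at most $\ell/8$ and a neighbor within $2\ell$. The change of slope adds at most $S$ to its score. Distances between neighbors change only by bounded factors. By (9), every move has norm $O(\sqrt\eta/P^2)$.

*Step 4: rounding values.* All vertices are now in $\Pi$, and the polygon is within $2P^3\sqrt\eta$ of $h$. For a vertex $\tau$, let its longer adjacent segment have length in $[\ell,2\ell)$, with $\ell$ a power of two. By (a), the value at $\tau$ is within $P^5\sqrt{\eta/\ell}$ of $\lambda(\tau)$ for some line $\lambda$ of $h$. Round it without bias to one of the two adjacent grid values. This adds a mean-zero multiple of a hat function, of norm at most $2\sqrt\eta/P^2$.

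The result $\tilde g$ is a grid polygon with $k\le P$ interior vertices, and $\|\tilde g-g^\star\|=O(\sqrt\eta/P)$. Taking a chord on a fixed interval is a linear operation. So $\mathbb E\tilde g$ is $g^\star$ with chords taken on all pair intervals and all loose cells. By (b), $v=\mathbb E\tilde g-g^\star$ has norm $O(\omega\sqrt k)\le\eta/2$. It has at most $2k$ new knots, so (3) gives
$$\mathbb E\,\mathrm{cost}(\tilde g)-J^\star=\mathbb E\|\tilde g-g^\star\|^2-2\langle y-g^\star,v\rangle\le O(\eta/P^2+k\omega)\le\eta.\qquad∎$$

**Lemma 5.** *Let Refine be given an $\eta$-guide, with $\eta$ as in Step 3 of Algorithm 1. If it accepts, its output is an $(\eta/P)$-guide. If $P$ is sufficient, it accepts.*

*Proof.* By Lemma 4, $J^\star\le J(h')\le V\le J^\star+\eta$. If $P$ is sufficient, (4) shows that $h'$ is short, and (6) implies (2).

Now suppose that Refine accepts. Apply (2) to $\tilde g$ and take expectations. With $s=s_\eta(h',\psi)$, this gives $2s|\langle\mathbb E\tilde g-h',\psi\rangle|\le4\eta$. Hence
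$$|\langle g^\star-h',\psi\rangle|\le3\eta/s.$$
By (1), at most $P$ of these coefficients are nonzero. Therefore
$$\|g^\star-h'\|\le3P^{3/2}\sqrt\eta\le P^3\sqrt{\eta/P}.$$

Let $h'$ be affine on a block $B$. The basis vectors of $B$ and its sub-blocks span the orthogonal complement of the affine functions on $B$. All of them are orthogonal to $h'$, so all have $s=1/P$. The distance from $g^\star$ to the affine functions on $B$ is thus at most $3P^{3/2}\eta\le\min(1/20,P^2\eta)$. ∎

We can now prove the two parts of the theorem.

**Proposition 1.** *CFS returns a minimizer of $J$ on every input.*

*Proof.* Step 1 guarantees termination and is exact. If Step 4 is reached, Lemmas 2 and 5 show that $h$ is a $P^{-(L+8)}$-guide. Hence $\|g^\star-h\|\le n^{-3/2}/6$, and the second differences of $g^\star$ and $h$ differ by less than $n^{-3/2}/2$.

Let $\tau$ be a knot of $g^\star$ with change of slope $\gamma$, and let $v_i=(i-\tau)_+$. By (3), $v\perp y-g^\star$. Subtracting $\gamma v$ removes a knot, so optimality gives $\gamma^2\|v\|^2\ge1$, and $|\gamma|\ge n^{-3/2}$. Step 4 therefore recovers exactly the knots of $g^\star$. ∎

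**Proposition 2.** *With probability at least $1-\delta$, CFS runs within the time stated in Theorem 1.*

*Proof.* By Lemmas 2 and 5, CFS stops no later than at the first sufficient $P$. By Lemma 1 and Markov's inequality for $k^\circ$, a given $P$ is insufficient with probability $O(K(1+1/\sigma)L^2\ln(nP)/P)$. This is at most $\delta$ for some budget
$$P=O\big((K(1+1/\sigma)L^3/\delta)^2\big).$$
All budgets up to this one cost $O(nP^{30}+P^{75})$ in total. In the basis of hat functions, the final least-squares problem is tridiagonal and costs $O(n)$. Undoing the rescaling replaces $1/\sigma$ by $\sqrt\beta/\sigma$. ∎

Propositions 1 and 2 prove Theorem 1.

## 5 Two extensions: linear time and higher degrees

*Proof of Theorem 2.* Only Scan needs replacing. Call a block *flat* if $|\langle y,\psi\rangle|\le c_0$ for all basis vectors of the block and its sub-blocks, where $c_0$ is a small constant. The maximal flat blocks partition the indices and can be found in time $O(n)$. Let $N$ be their number, and let $h$ be the least-squares affine fit on each of them. Then $k(h)\le2N$.

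Fix one such block $B$. Let $v$ be affine on an interval $I\subseteq B$ and zero elsewhere. At each depth, at most two blocks $B'$ carry nonzero coefficients of $v$. By (5), these coefficients are
$$O\big(\|v\|\min(|I|,|B'|)/\sqrt{|I||B'|}\big).$$
Their sizes sum to $O(\|v\|)$. So for small $c_0$ we have $|\langle y-h,v\rangle|\le\|v\|/10$.

Let $w=g^\star-h$. On an interval of $B$ with $m$ interior knots of $g^\star$, it follows that
$$\|y-g^\star\|^2-\|y-h\|^2\ge\|w\|^2-\tfrac15\sqrt{m+1}\,\|w\|\ge\tfrac12\|w\|^2-\tfrac{m+1}{50},\tag{10}$$
with all norms taken on that interval. Replacing $g^\star$ by $h$ on $B$ creates at most four knots. So (10) on $B$ gives $m\le4$ and $\|w\|\le3$. Summing over blocks, $k\le6N$ and $\|g^\star-h\|\le3\sqrt N$.

Let $\tau\in B$ be at distance $d$ from the nearer end of $B$, with $d$ above a large constant. Among a large constant number of dyadic annuli $\{d'/2<|i-\tau|\le d'\}$ with $d'\asymp d$ and $d'\le d$, one has $\sum w_i^2\le10^{-3}$. As in Lemma 3, choose $a$ and $b$ on its two sides so that the chord of $w$ on $[a,b]$ has norm at most $1/10$.

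Compare $g^\star$ with the vector obtained by taking this chord. By (10), the number $m$ of knots in $(a,b)$ satisfies $m-(m+1)/50\le2.03$, so $m\le2$. The second paragraph of the proof of Lemma 3 now gives $|w(\tau)|=O(1/\sqrt d)$.

Split $B$ into $O(L)$ intervals, each either a singleton or of size at most a small constant times its distance to the ends of $B$. On each of them, $g^\star$ is within $1/20$ of an affine function. With this partition, $h$ is a $P^{-2}$-guide once $P$ exceeds a constant times $NL$. The variant starts from such a budget and uses this guide in place of Scan. It is exact by the proof of Proposition 1, and it costs $O(n+P^{75})$.

It remains to bound $N$ and $K$. Let $g$ attain $K_f$. For large $C'$, at most one coefficient of $\sigma\xi$ exceeds $c_0/2$ in expectation. At most $2Lk(g)+2+4\|f-g\|^2/c_0^2$ coefficients of $f$ do. Hence $\mathbb EN=O(L^2K_f)$.

For $K$ we use the standard model-selection argument (Birgé and Massart, 2001). Let $\xi_T$ be the projection of $\xi$ onto the vectors with knots in $T$, and let $U=\max_T(\|\xi_T\|^2-12|T|\ln n)$. Since $\mathbb Ee^{\|\xi_T\|^2/4}=2^{1+|T|/2}$, we get $\mathbb Ee^{U/4}\le4$. Comparing the minimizer at penalty $0.9$ with $g$ gives
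$$0.9k^\circ\le2\|f-g\|^2+k(g)+2\sigma^2\big(U+12(k^\circ+k(g))\ln n\big).$$
For $C'\ge60$, this yields $K=O(K_f)$. The proof of Proposition 2, with Markov's inequality for $N$, finishes the argument. ∎

*Proof of Theorem 3.* Here $J$ is the degree-$p$ objective, and constants depend on $p$. The argument for (3) gives $|y_i-g^\star_i|\le\sqrt{p+2}$. For each $i$ there is a vector $v^i$ with $\Delta^{p+1}v^i=e_i$ and $\|v^i\|\le n^{p+1}$. As in Proposition 1, every nonzero entry of $\Delta^{p+1}g^\star$ therefore has size at least $n^{-p-1}$.

For $\rho\le n^{-p-2}$, consider the vectors $u$ with $u_i-y_i\in\rho\mathbb Z$ and $|u_i-y_i|\le\sqrt{p+2}$. Put
$$\mathrm{low}(u)=\|y-u\|^2+\#\{i:|\Delta^{p+1}u_i|>2^{p+1}\rho\}.$$
Rounding $g^\star$ toward $y$ gives a vector $u^\star$ with $\mathrm{low}(u^\star)\le J^\star$. Conversely, we can use the $v^i$ to remove the small differences of any $u$. This moves $u$ by $O(\rho n^{p+2})$ and gives a vector $g$ with $J(g)\le\mathrm{low}(u)+\eta/2$, where $\eta$ is a fixed constant times $\rho n^{p+3}$.

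So the set $\mathcal U=\{u:\mathrm{low}(u)\le\min\mathrm{low}+\eta/2\}$ contains $u^\star$. Moreover, each of its members is within $O(\rho n^{p+2})$ of some $g$ with $J(g)\le J^\star+\eta$.

A dynamic program over $p+1$ consecutive values computes the range of each coordinate over $\mathcal U$, in time polynomial in $n/\rho$. Suppose that $\rho$ and the widths of all these ranges are at most $2^{-p-4}n^{-p-1}$. Then thresholding $\Delta^{p+1}u$ at $n^{-p-1}/2$, for any $u\in\mathcal U$, identifies the support of $\Delta^{p+1}g^\star$. We return the least-squares fit with this support. Otherwise we halve $\rho$, and after $n$ halvings we enumerate all supports.

Finally, apply the analysis of condition (ii) in Lemma 1 to the coordinate vectors, with the trivial density bound $1/\sigma$. For a fixed $\eta\le1$, except with probability $O(n(1+1/\sigma)\ln(nP)/P)$, any two vectors with $J\le J^\star+\eta$ differ by at most $\frac32P\sqrt\eta$ in every coordinate. Choose a polynomial $P$ that makes this probability at most $\delta$. The test then succeeds at an inverse-polynomial $\rho$. ∎

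## 6 Conclusion and directions for further work

Exact $\ell_0$ trend filtering of any fixed degree is tractable on every noisy signal. For linear splines with few knots, it takes near-linear time, and linear time when the penalty is large enough.

The results have limits. They bound quantiles of the running time, not its expectation. The exponents and constants are large, and we make no claim about practical speed. Two questions seem the most natural next ones:

1. Is near-linear time possible with arbitrarily many knots? One route would be to prove that distant parts of the fit decouple.
2. Does Lemma 4 extend to higher degrees? There, the positions of nearby knots constrain one another, so they can no longer be rounded one at a time.
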